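\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\epsilon}

\begin{document}

\title{One spare channel:\\ the reward of stable configurations in multi-user bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ users who share $K$ channels of user-specific quality, and who change channels only by moving to a vacant one or by a swap that both sides want. Avner and Mannor introduced such a protocol for multi-user bandits, and observed that it is often close to optimal when $K>N$. We analyze its reward when the expected rewards are independent and uniform, and find a transition at a single spare channel. If $K=N$, the protocol stops at least $N^{1/3-o(1)}$ below the optimal total reward, for every predetermined order of turns. Round robin attains this exponent. If $K=N+s$ with $1\le s\le N^{1-\eta}$ and turns are random, the gap is only $(1+o(1))\ln(N/s)$. The users' average rank obeys the same laws. The results on reward also hold when users learn their preferences from $K$ samples of each channel.
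\end{abstract}

\section{Introduction}
In a distributed communication network, nobody can order a user to give up a good channel for the benefit of others. Users can, however, move to idle channels, and they can trade when both gain. Such moves require little signalling, and they lead to a configuration that nobody is able and willing to change. This paper asks how good that configuration is.

\subsection{Stable channel allocation}
Avner and Mannor \cite{AM15} modeled a cognitive radio network as a multi-user multi-armed bandit with user-specific rewards. In their CSM-MAB algorithm, a random user goes down her list of preferred channels until she finds one that is vacant, or whose holder agrees to swap. Their analysis concerns convergence, and uses a potential that counts the channels users prefer to their own. It does not say at what potential or reward the process stops.

Their experiments suggest that the answer depends on the load. With fewer users than channels, the algorithm often ended at or near the optimal reward, which they attributed to the users' extra freedom.

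\subsection{The effect of a spare channel}
We prove that the protocol has such an effect, and that one spare channel is enough to produce it. With random preferences and $K=N$, the average user ends at position at least $N^{1/3-o(1)}$ on her list. With $K=N+1$, she ends at position $(1+o(1))\ln N$. The gap to the optimal total reward behaves in the same way. As a result, $K-1$ users obtain a larger total reward from $K$ channels than $K$ users do.

Poor stable configurations still exist when $K=N+1$, but the protocol avoids them. A user who takes the vacant channel leaves another vacancy behind, and this chain continues until it reaches a channel that nobody wants. The main difficulty is that the chain returns to the same users and channels many times, and is interleaved with swaps, so its steps are far from independent.

\subsection{Previous work}
The protocol of \cite{AM15} was extended to a varying population in \cite{AM19}, and to narrowband radios by Darak and Hanawal \cite{DH19}. Their guarantees also concern convergence. Other multi-user bandit algorithms learn the optimal assignment \cite{KNJ14,BL18,BKMP20}, and utility design gives asymptotically optimal equilibria for random channels \cite{BL19}. These methods ask users to follow an objective other than their own reward.

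In economics, our process is a swap dynamics in a housing market. Such dynamics have been studied through worst-case bounds, complexity, restricted preferences and simulation \cite{DBCM15,BW24,BMRS21}. We know of no earlier asymptotic analysis of their outcome under uniformly random preferences. Frieze and Pittel \cite{FP95} and Knuth \cite{Knuth96} analyzed top trading cycles, which allows exchanges of any length and has expected average rank asymptotic to $\ln N$. Our result shows that one vacancy lets pairwise coordination match this value. Pittel \cite{Pittel17} studied exchange-stable matchings in random marriage and roommates problems. His results describe the set of such matchings, and not a process that selects one.

Two works are closest in spirit. Ashlagi, Kanoria and Leshno \cite{AKL17} showed that one extra agent changes the ranks in a random two-sided market drastically. There, the set of stable matchings itself collapses. Anderson, Ashlagi, Gamarnik and Kanoria \cite{AAGK17} showed that a chain gives much shorter waiting times than two-way exchanges in a barter market. Their agents have binary preferences, arrive over time and leave after one trade, whereas our population is fixed and trades repeatedly.

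We use two classical ideas from random matching: deferred decisions, and viewing an agent's improvements as the records of a random sequence \cite{KMP90}.

\section{Model and formulation}
We now specify the network and the quantities we study.

\subsection{System and users}
There are $N$ users and $K=N+s$ channels, where $0\le s\le N^{1-\eta}$ for a fixed $\eta>0$. A user $n$ who is alone on channel $k$ receives a Bernoulli reward with mean $\mu_{n,k}$. Colliding users receive nothing. The means are independent and uniform on $[0,1]$, as in the ``random'' experiments of \cite{AM15}. We work with the \emph{costs} $x_{n,k}\triangleq1-\mu_{n,k}$, which are almost surely distinct.

A \emph{configuration} assigns distinct channels to the users. The initial configuration is independent of the costs. We write $y_n$ for the cost of user $n$ on her current channel, and say that she \emph{wants} channel $k$ if $x_{n,k}<y_n$.

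\subsection{Reward maximizing solution}
The \emph{loss} of a configuration is $L\triangleq\sum_n y_n$, so its expected reward per time slot is $N-L$. For $K=N$ the expected minimal loss tends to $\pi^2/6$ \cite{Aldous01}, and extra channels only reduce it. Thus $L$ is the gap to the optimal reward, up to a term that is bounded in probability.

\subsection{Stable marriage solution}
\begin{definition}
A configuration is stable if no two users want each other's channels and no user wants a vacant channel.
\end{definition}
The first condition is that of \cite{AM15}. The second also holds whenever their protocol stops. Following \cite{AM15}, the potential $\phi_n$ of user $n$ is the number of channels she wants, and $\Phi\triangleq\sum_n\phi_n$. The users' average rank is $1+\Phi/N$.

\subsection{Goal}
We seek the loss $L_\infty$ and potential $\Phi_\infty$ of the stable configuration that the protocol reaches. Limits are taken as $N\to\infty$, and ``whp'' means with probability tending to one.

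\section{Coordination protocol}\label{sec:protocol}
The protocol proceeds in steps $t=1,2,\dots$. In each step one user, the \emph{initiator}, takes a turn. She goes through the channels she wants, cheapest first. If a channel is vacant, she moves to it. Otherwise she \emph{approaches} its holder, and the two swap if the holder wants the initiator's channel. The turn ends after one move or at the end of the list.

A channel is \emph{available} to the initiator if it is vacant or its holder wants the initiator's channel. The initiator thus takes the cheapest available channel, provided that it is cheaper than her own. We write $y_n(t)$ and $L(t)$ for values after step $t$. Both are non-increasing.

The sequence of initiators is the \emph{schedule}. It is \emph{oblivious} if it is independent of the costs and gives every user infinitely many turns. Every move lowers $\Phi$, so such a schedule leads to a stable configuration. Two examples are \emph{round robin}, $1,\dots,N,1,\dots,N,\dots$, and the \emph{uniform schedule}, whose initiators are independent and uniform.

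In \cite{AM15}, a turn occupies a super frame of $2K$ slots. Each user who wants some channel raises a flag with probability $1/K$, and she initiates if her flag is the only one. Turns of users who want nothing have no effect, so the resulting moves have the same law as under the uniform schedule.

\section{The learning algorithm}\label{sec:learning}
When the costs are unknown, we precede the protocol by a sampling phase. Each user $n$ acts as follows.
\begin{enumerate}
\item For $K^2$ slots, she transmits and then shifts cyclically to the next channel. There are no collisions, and she samples every channel $K$ times.
\item She sets $\hat x_{n,k}=(F_{n,k}+u_{n,k})/(K+1)$, where $F_{n,k}$ counts her zero rewards on channel $k$, and the $u_{n,k}$ are independent and uniform on $[0,1]$.
\item She runs the protocol of Section \ref{sec:protocol} with $\hat x$ in place of $x$.
\end{enumerate}
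This differs from CSM-MAB, which keeps updating UCB indices. We first analyze known costs, and transfer the results to this algorithm in Proposition \ref{prop:learn}.

\section{Analysis}
Our main results are the following two theorems.

\begin{thm}\label{thm:full}
Let $K=N$. For every oblivious schedule, whp
\[
N^{1/3-o(1)}\le L_\infty\le O\big(\sqrt{N\ln N}\big).
\]
For round robin, whp $L_\infty=N^{1/3+o(1)}$. The same statements hold for $\Phi_\infty/N$.
\end{thm}

\begin{thm}\label{thm:spare}
Let $K=N+s$ with $1\le s\le N^{1-\eta}$. For the uniform schedule, whp
\[
L_\infty=(1+o(1))\ln\frac Ns,\qquad \frac{\Phi_\infty}N=(1+o(1))\ln\frac Ns,
\]
and every user ends on one of her $(\ln N)^{O(1)}$ best channels.
\end{thm}

The protocol uses only rankings. Hence the statements about potential and rank hold whenever the users' rankings are independent and uniformly random.

The proofs have three parts:
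\begin{enumerate}
\item While the loss is large, no channel changes hands often. Consequently, every channel is wanted by about $L$ users, and a vacancy cannot get stuck.
\item Swaps alone cannot bring the loss below $N^{1/3-o(1)}$.
\item A vacated channel is unwanted with probability about $e^{-L}$. It takes $N^{1-o(1)}$ moves to change the loss appreciably near the end, so $s$ vacancies stop when $se^L$ is about $N$.
\end{enumerate}
We formalize these statements below. All lemmas are proved in the appendices.

\subsection{Offers and exposure}
Set $g\triangleq\lceil100\ln N\rceil$, and assume throughout that $N$ is large. Let $Y_i\in[0,1]$ be adapted random variables with conditional means $p_i$. For real $\theta$, the process $\exp(\theta\sum Y_i-(e^\theta-1)\sum p_i)$ is a supermartingale, so
\begin{equation}\label{eq:ville}
\mathbb P\Big[\exists j:\ \theta\sum_{i\le j}Y_i-(e^\theta-1)\sum_{i\le j}p_i\ge u\Big]\le e^{-u}.
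\end{equation}
Taking $\theta=\pm1$ and $u=g/2$, we get that with probability at least $1-2N^{-50}$, for all $j$,
\begin{equation}\label{eq:conc}
\sum_{i\le j}Y_i\le2\sum_{i\le j}p_i+\frac g2,\qquad \sum_{i\le j}p_i\le2\sum_{i\le j}Y_i+g.
\end{equation}
We use this bound for at most $N^{10}$ sequences, and leave the union bounds implicit.

In each step, every available channel is \emph{offered} to the initiator, and her channel is offered to every user she approaches. A user's initial channel counts as offered at step $0$. An offer at a later step is a \emph{vacancy offer} if the channel is vacant, and a \emph{swap offer} otherwise. Two facts follow from the definitions.
\begin{itemize}
\item A user always holds the cheapest channel offered to her so far. She can therefore accept a channel only at its first offer, and never wants it afterwards.
\item Every swap offer to the holder of a channel $d$ is the channel of a user who wants $d$. The set of users who want $d$ only shrinks.
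\end{itemize}

The \emph{trajectory} is the sequence of configurations together with the costs $y_n(t)$. We reveal the randomness behind it in three different ways.

\begin{lem}\label{lem:expose}
Condition on the schedule and the initial configuration.
\begin{enumerate}
\item[(a)] Fix a user $n$ and all rows of $x$ other than hers. The trajectory can be generated by reading $x_{n,k}$ only when $k$ is first offered to $n$. Her offers in a step are known before their entries are read. In order of reading, and followed by fresh uniform variables, her entries form an i.i.d.\ uniform sequence $\xi_n=(\xi_{n,1},\xi_{n,2},\dots)$.
\item[(b)] Fix a channel $k$ and all other columns of $x$. The trajectory can be generated by reading $x_{n,k}$ only when $k$ is first offered to $n$. Before the entry is read, a threshold $z_{n,k}$ is known such that $n$ takes $k$ if and only if $x_{n,k}<z_{n,k}$. From then on $y_n\le z_{n,k}$.
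\item[(c)] Fix a channel $d$ and $\e>0$. Mark some of the offers made to users who currently hold $d$ at cost at most $\e$. The marks in a step may depend on the earlier trajectory and on the offers to holders of $d$ up to and including this step. In a suitable filtration, the conditional probability that a marked offer is accepted in a step is at most $\e$ times the number of marked offers in it.
\end{enumerate}
\end{lem}

We never mark the same user--channel pair twice, since a repeated offer is not accepted. By \eqref{eq:conc}, out of $M$ marked offers at most $2\e M+g$ are accepted.

\subsection{Demand for channels}
A user is a \emph{novice} until her first turn, and a \emph{veteran} from that turn on. Let $y_n'$ be her cost just after her first turn, and let $H(t)$ be the sum of $y_n'$ over the veterans at time $t$. Let $W_k(t)$ be the number of users who want channel $k$, and $T_k(t)$ the number who have held it so far.

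\begin{lem}\label{lem:basic}
Whp the following hold for all users, channels $k$ and times $t$.
\begin{enumerate}
\item[(i)] A user holds at most $g$ channels during the entire run. If she has been offered $r$ different channels, her cost is at most $g/r$.
\item[(ii)] $W_k(t)\le2L(t)+g$ and $L(t)\le2\big(T_k(t)+W_k(t)\big)+g$.
\item[(iii)] At most $2H(t)+g$ of the veterans $n$ at time $t$ satisfy $x_{n,k}<y_n'$.
\item[(iv)] After step $t$, a user gets swap offers of at most $g^2(2L(t)+g)$ different channels.
\end{enumerate}
\end{lem}

By (ii), a channel can be unwanted while the loss is large only if it has had many holders. The next lemma rules this out. Define
\[
\tau(\lambda)\triangleq\min\{t:L(t)\le\lambda\},\qquad \omega\triangleq g^7,\qquad\sigma\triangleq\tau(\omega),
\]
where the minimum of the empty set is infinite.

\begin{lem}\label{lem:demand}
In the setting of either theorem, whp for all $t<\sigma$, all channels $k$ and all users $n$ who are veterans at time $t+1$,
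\begin{equation}\label{eq:demand}
L(t)/3\le W_k(t)\le3L(t),\qquad y_n(t+1)\le3g/L(t).
\end{equation}
In the setting of Theorem \ref{thm:spare}, whp $\sigma$ is finite, no channel is vacant at the start of more than $gN$ of the first $\sigma$ steps, and
\begin{equation}\label{eq:decay}
\max_ny_n(t)\le\frac{12g^2N}{st}\qquad\text{for }4gN\le t\le\sigma.
\end{equation}
\end{lem}

Next, we show that swaps stall. Roughly, when $m$ novices remain, earlier swaps have reduced their costs to about $m/N$, which makes them reluctant to trade. An initiator then has only about $m^2/N$ options, and settles for a cost of about $N/m^2$. These costs sum to $N^{1/3}$ over $m\ge N^{2/3}$.

\begin{lem}\label{lem:stall}
In the setting of either theorem, let $q=q(N)$ satisfy $q\ge g^{20}$ and $(q+s)q^2\le N/g^5$. Whp $L(t)\ge q^{1-o(1)}g^{-8}$ for all $t$ with $st\le N^2/q^2$.
\end{lem}

The following lemma converts loss to potential.

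\begin{lem}\label{lem:potential}
Let $a_N\to\infty$. Whp every configuration with $L\ge a_N$ satisfies $\Phi/N=(1+o(1))L$, uniformly.
\end{lem}

\subsection{Proof of Theorem \ref{thm:full}}
Apply Lemma \ref{lem:stall} with $s=0$ and $q=N^{1/3}/g^2$. It covers all times, and gives $L_\infty\ge N^{1/3-o(1)}$. In particular $\sigma=\infty$. Every user becomes a veteran, so \eqref{eq:demand} yields
\begin{equation}\label{eq:finalcost}
\max_ny_n(\infty)\le3g/L_\infty.
\end{equation}
Summing over users, $L_\infty^2\le3gN$. The claim for round robin follows from the next lemma, and the claims for $\Phi_\infty$ from Lemma \ref{lem:potential}.

\begin{lem}\label{lem:robin}
For $K=N$ and round robin, whp $L(N)\le N^{1/3+o(1)}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:spare}}
Apply Lemma \ref{lem:stall} with $q=g^{20}$. Its lower bound is $g^{12-o(1)}>\omega$. Together with \eqref{eq:decay}, this shows that whp
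\begin{equation}\label{eq:late}
\sigma>\frac{N^2}{sg^{40}},\qquad\max_ny_n(\sigma)\le\e_0\triangleq\frac{12g^{42}}N.
\end{equation}
By \eqref{eq:conc}, every row has $O(g^{42})$ entries below $\e_0$, which proves the claim on individual ranks. Starting from \eqref{eq:late}, we locate the point at which the vacancies stop.

\begin{lem}\label{lem:upper}
For every fixed $\gamma>0$, whp $L_\infty\le\ln(N/s)+\gamma\ln N+1$.
\end{lem}

\begin{lem}\label{lem:lower}
Whp $L_\infty\ge\ln(N/s)-50\ln g-1$.
\end{lem}

Since $\ln(N/s)\ge\eta\ln N$, these lemmas and Lemma \ref{lem:potential} complete the proof.

\subsection{Consequences}
We first return to unknown rewards.

\begin{prop}\label{prop:learn}
The statements about $L_\infty$ in Theorems \ref{thm:full} and \ref{thm:spare} hold for the true loss reached by the algorithm of Section \ref{sec:learning}. With the super frames of \cite{AM15}, whp all moves end within $O(K^3\ln K)$ slots.
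\end{prop}

\begin{proof}
Each $F_{n,k}$ is uniform on $\{0,\dots,K\}$. Thus the $\hat x_{n,k}$ are independent and uniform on $[0,1]$, and the theorems apply to them. Given the samples and all randomization, the true costs of the final configuration are independent $\mathrm{Beta}(F+1,K-F+1)$ variables, where $F$ is the corresponding count. Each has variance at most $1/K$, and its mean $(F+1)/(K+2)$ is within $1/(K+1)$ of the estimate. The difference between the true and estimated losses is therefore bounded in probability.

Whp there are at most $gN$ moves, by Lemma \ref{lem:basic}(i). Until the configuration is stable for $\hat x$, each super frame produces a move with probability at least $K^{-1}(1-1/K)^{N-1}\ge1/(eK)$. Hence $O(gNK)$ super frames suffice whp.
\end{proof}

Our next result shows that Theorem \ref{thm:spare} does not follow from stability alone.

\begin{prop}
For $K=N+1$, whp some stable configuration has loss at least $N^{1/3-o(1)}$.
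\end{prop}

\begin{proof}
Fix a channel $v$, to be left vacant, and let $A=\{n:x_{n,v}\le N^{-1/4}\}$. Whp $|A|\le2N^{3/4}$. In index order, each user in $A$ takes her cheapest unclaimed channel other than $v$. The other users run the protocol on the remaining channels other than $v$. They form a balanced network with independent uniform costs. By Theorem \ref{thm:full} and \eqref{eq:finalcost}, whp their loss is at least $N^{1/3-o(1)}$ and none of them wants $v$.

Apart from $v$, a user $n\in A$ wants only channels claimed before her turn, whose holders do not want hers. Given column $v$, the probability that she wants $v$ although it is not her best channel is at most $|A|x_{n,v}(1-x_{n,v})^{N-|A|}$. On the event $|A|\le2N^{3/4}$, the sum of these probabilities has expectation $O(N^{-1/4})$. Thus whp the configuration is stable, unless $v$ is someone's best channel. The probability that each of $r$ fixed candidates $v$ is someone's best channel tends to $(1-1/e)^r$, and $r$ is arbitrary.
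\end{proof}

\section{Discussion}
We have shown that the reward of a simple stable allocation protocol depends sharply on whether any channel is idle. With $K$ channels and random turns, $K-1$ users reach a total reward of $K-(1+o(1))\ln K$ per slot, while $K$ users reach at most $K-K^{1/3-o(1)}$. This suggests a remedy for a full network. One user waits until the others have settled, and then takes the vacant channel. She adds at most one to the loss, so all $K$ users are served with loss at most $(1+o(1))\ln K$.

Three questions remain open. For $K=N$ and the uniform schedule, we only place the exponent of the loss between $1/3$ and $1/2$. Our proofs need rankings that stay fixed during trading, so they do not cover continually updated UCB indices. They also need independent preferences, which excludes the clustered experiments of \cite{AM15}. Finally, our results are asymptotic, and we have not optimized the powers of $\ln N$.

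\appendix
\section*{Appendices}
Each probability estimate below is made in its own filtration, without conditioning on the earlier whp events. We then intersect the resulting events.

Relabeling the users in the schedule by an independent uniform permutation does not change the law of the loss process. We may therefore assume that \emph{first turns are in uniform order}: given the costs, the times of first turns and the initiators so far, the initiator of a first turn is uniform among the novices. The uniform schedule already has this property.

\section{Proof of Lemma \ref{lem:expose}}
(a) If $n$ initiates, the available channels are determined by the other rows and the current costs. We read her new entries in channel order. If another user initiates, that user's list and the answers of others determine whether $n$ is approached. Only then is an entry of row $n$ needed. The choice of the next entry thus never depends on unread entries.

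(b) The initial holder has threshold $1$. Suppose the initiator $n$ does not hold $k$. Then availability is determined by another column and the current costs. If $k$ is available, $z_{n,k}$ is the minimum of $y_n$ and her costs on the other available channels. Otherwise the outcome does not depend on $x_{n,k}$. If the initiator holds $k$, her list is known. We follow it and read $x_{n',k}$ for each approached user $n'$, with threshold $y_{n'}$.

(c) Let $\mathcal F_t$ be generated by the schedule, column $d$, the trajectory up to step $t-1$, and the offers to the holder of $d$ in step $t$. If the holder initiates, these offers are determined by column $d$ and the trajectory up to step $t-1$. If another user $n'$ initiates, the holder is approached exactly when $x_{n',d}\le y_{n'}(t)$. Hence $\mathcal F_t\subseteq\mathcal F_{t+1}$.

On the event that $n$ holds $d$ and is first offered $k$ in step $t$, the procedure in (a) determines everything that generates $\mathcal F_t$ before it reads $x_{n,k}$. Given $\mathcal F_t$, the probability of this event together with $x_{n,k}<\e$ is therefore at most $\e$. Both are necessary for acceptance. Summing over the marked offers proves the claim.

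\section{Proof of Lemma \ref{lem:basic}}
(i) Each channel that $n$ holds corresponds to a record minimum of $\xi_n$. The record indicators are independent with means $1/i$. By \eqref{eq:conc}, there are at most $2(\ln K+1)+g/2\le g$ records among the first $K$ terms. The minimum of the first $r$ terms exceeds $g/r$ with probability at most $e^{-g}$.

(ii) The quantities in (ii) and (iii) change only at moves and first turns. It suffices to consider time $0$ and these at most $NK+N$ stopping times. For such a time $t$, expose column $k$ up to time $t$ as in Lemma \ref{lem:expose}(b). Then read each remaining entry $x_{n,k}$, with threshold $y_n(t)$.

The number of entries below their thresholds is $T_k(t)$ in the first stage and $W_k(t)$ in the second. The thresholds of the second stage sum to at most $L(t)$, and those of both stages to at least $L(t)$. Now apply \eqref{eq:conc}.

(iii) Use the same order of reading. An entry read during or before the first turn of $n$ is at least $y_n'$. For any other veteran, $y_n'$ is known when her entry is read. These values sum to at most $H(t)$, so \eqref{eq:conc} applies.

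(iv) The user holds at most $g$ channels. Each is wanted after step $t$ by at most $2L(t)+g$ users, and each of these holds at most $g$ channels.

\section{Proof of Lemma \ref{lem:demand}}
Let $\sigma'$ be the first time at which $L\le\omega$ or $\max_kT_k\ge\omega/10$. We prove the claims with $\sigma'$ in place of $\sigma$, and show that $T_d(\sigma')=O(g^6)$ for every channel $d$. Since $\omega=g^7$, this implies $\sigma'=\sigma$.

For $t<\sigma'$, Lemma \ref{lem:basic}(ii) gives $L(t)/3\le W_k(t)\le3L(t)$. The initiator of step $t+1$ is thus offered at least $L(t)/3$ channels, and ends with cost at most $3g/L(t)$. Earlier initiators obey the same bound by monotonicity. This proves \eqref{eq:demand}.

\paragraph{Moves to vacant channels.}
Let $Q$ be the number of times $d$ is vacated by time $\sigma'$. If $s=0$, then $Q=0$. Otherwise the schedule is uniform, and whp the following hold for all users, channels and times.
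\begin{enumerate}
\item[(S1)] In the first $t$ steps, each user has between $t/(2N)-g$ and $2t/N+g$ turns. At most $2t/N+g$ of these steps are initiated by the current holder of $d$.
\item[(S2)] In the first $gN$ steps that start with $k$ vacant, each user has at most $3g$ turns. If there are $gN$ such steps, she has at least one.
\end{enumerate}
The last assertion fails with probability at most $e^{-g}$ for each user and channel. The others follow from \eqref{eq:conc}.

A channel that has been offered to everyone is unwanted, which is impossible before $\sigma'$. By (S2), each channel is therefore vacant at the start of at most $gN$ of the first $\sigma'$ steps. In particular $s\sigma'\le gNK$.

Let $4gN\le t\le\sigma'$. Each user has had at least $t/(4N)$ turns. Each turn shows her $s$ vacant channels, and no channel appears more than $3g$ times. She has thus been offered at least $st/(12gN)$ different channels, which proves \eqref{eq:decay}.

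The first $4gN$ steps contribute at most $9g$ to $Q$. For each $t=2^i\cdot4gN\le gNK$, apply Lemma \ref{lem:expose}(c) with $\e=12g^2N/(st)$, marking the vacancy offers in steps $(t,2t]$. By (S1) there are at most $5st/N$ of them, so at most $120g^2+g$ are accepted. There are $O(g)$ such intervals. Hence $Q=O(g^3)$.

\paragraph{Veteran holders.}
For $\lambda=2^i\omega\le N$, consider the steps $t+1\le\sigma'$ with $\lambda\le L(t)<2\lambda$. Set
\[
\e_-=\frac1{24g\lambda},\qquad\e_+=\frac{3g}\lambda,
\]
and let $X_\pm$ count the users who take $d$ in these steps at cost at most $\e_\pm$.

From the first such step on, at most $6\lambda$ users want $d$. So each user counted by $X_-$ gets swap offers of at most $6g\lambda$ different channels while she holds $d$. Mark these offers. By Lemma \ref{lem:expose}(c), at most $12g\lambda\e_-X_-+g=X_-/2+g$ of these users leave by a swap. Therefore
\[
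X_-\le1+Q+X_-/2+g,
\]
which gives $X_-=O(g^3)$.

Now expose column $d$, and sum over its first offers in these steps. Since $\min(z,\e_+)\le72g^2\min(z,\e_-)$, two applications of \eqref{eq:conc} give
\[
X_+\le2\sum\min(z_{n,d},\e_+)+g\le144g^2(2X_-+g)+g=O(g^5).
\]
By \eqref{eq:demand}, $X_+$ counts every veteran who takes $d$ in these steps, including an initiator on her first turn. Summing over $\lambda$, veterans take $d$ at most $O(g^6)$ times.

\paragraph{Novice holders.}
A novice who holds $d$ either still holds it at time $\sigma'$, or loses it to an initiator, or has her first turn while holding it. The second case occurs $O(g^6)$ times, because initiators are veterans. When $i$ novices remain, a first turn belongs to the holder of $d$ with probability at most $1/i$. By \eqref{eq:conc}, the third case occurs at most $g$ times. Thus $T_d(\sigma')=O(g^6)$.

\section{Proof of Lemma \ref{lem:stall}}
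Set
\[
\lambda=N/q^2,\qquad m=\lceil N/q\rceil,\qquad h=qg^{-4}e^{-(\ln q)^{2/3}},\qquad h'=\lceil4g^2h\rceil.
\]
Then $g\le h\le h'\le q$ and $\lambda\ge g^5(q+s)>\omega$. Let $t_i$ be the first turn that leaves $i$ novices. Let $\mathcal U$ be the set of novices at time $t_m$, which depends only on the schedule. We show that $H(\tau(\lambda))>h$ whp, and then that much of this loss persists.

\paragraph{Counting the moves of novices.}
Let $\rho(t)$ be the average, over the current novices, of the number of moves made so far. We cap each number at $g$, which whp changes nothing.

At time $t_i$, first remove the initiator from the average. First turns are in uniform order, so the resulting change has conditional mean zero. Its absolute value is at most $g/i$. The sum of these changes over $i\ge m$ has variance at most $2g^2/m$. Except with probability $2g^2/m$, whenever the cap is inactive we thus have
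\begin{equation}\label{eq:balance}
\bigg|\rho(t_m)-\sum_{t\le t_m}\frac{\mathbf 1\{\text{step $t$ is a swap with a novice}\}}{\text{number of novices after step $t$}}\bigg|\le1.
\end{equation}

\paragraph{Offers to novices.}
As long as $H(t)\le h$, every novice has been offered at most $h'$ channels. Indeed, suppose she holds $k$ and declines an initiator $n$. Then $n$ ends the step with cost above $x_{n,k}$, so $x_{n,k}<y_n'$. By Lemma \ref{lem:basic}(iii), there are at most $3h$ such initiators for each $k$. The novice and each initiator hold at most $g$ channels. Including the channels she has held, the total is at most $3g^2h+g\le h'$.

The number of records among $h'$ independent uniform variables has mean and variance at most $\ln h'+1$. Their minimum is below $1/(gh')$ with probability at most $1/g$. Markov's inequality, which needs no independence between users, shows that whp:
\begin{enumerate}
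\item[(U1)] For at least half of the users $n\in\mathcal U$, the first $h'$ terms of $\xi_n$ are all at least $1/(gh')$.
\item[(U2)] The number of records among the first $h'$ terms of $\xi_n$, averaged over $\mathcal U$, is at most $\ln h'+\frac12(\ln q)^{2/3}$.
\end{enumerate}

\paragraph{First turns.}
Call a first turn \emph{regular} if the initiator was offered at most $h'$ channels before it, at least $\lambda/3$ channels are available to her, and all but at most $s+3h$ of these are held by novices. In Lemma \ref{lem:expose}(a), regularity is known before her new entries are read.

Consider a regular turn of user $n$. If she does not move, the minimum of the first $\lceil\lambda/3\rceil$ terms of $\xi_n$ lies among the first $h'$ terms. If she moves, she takes the cheapest newly offered channel, and the cheapest one is uniform among at least $\lambda/3-h'$ channels. So the probability that $t_i$ is regular but is not a swap with a novice is at most
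\[
\frac{h'}{\lambda/3}+\frac{s+3h}{\lambda/3-h'}=O(g^{-5}).
\]
Whp the sum of $1/i$ over all such turns with $i\ge m$ is at most $1$.

Assume all these whp events, and suppose that $H(\tau(\lambda))\le h$. By (U1), the loss at time $\min(t_m,\tau(\lambda))$ is at least $m/(2gh')>\lambda$. Hence $t_m<\tau(\lambda)$.

All first turns up to $t_m$ are then regular. At least $\lambda/3$ users want the initiator's channel by \eqref{eq:demand}, and at most $3h$ of them are veterans by Lemma \ref{lem:basic}(iii). Therefore \eqref{eq:balance} gives
\[
\rho(t_m)\ge\sum_{i=m}^{N-1}\frac1i-2\ge\ln q-3.
\]
But every move is a record, so (U2) gives $\rho(t_m)\le\ln q-\frac12(\ln q)^{2/3}$. This contradiction proves that $H(\tau(\lambda))>h$ whp.

\paragraph{Persistence of the loss.}
Let $\mathcal S$ consist of the users whose first turn is a step $t+1$ with $L(t)>\lambda$ and $H(t)\le h$. The sum of $y_n'$ over $\mathcal S$ is always at most $h+1$, and whp it exceeds $h$.

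For such a user and step, $y_n'\le3g/L(t)$. Afterwards she gets swap offers of at most $3g^2L(t)$ channels, by Lemma \ref{lem:basic}(iv). If $s\ge1$, she also gets at most $s(2\lambda/s+g)\le3\lambda$ vacancy offers up to time $N\lambda/s$, by (S1). Within the time range of the lemma, she is thus offered at most $4g^2L(t)\le12g^3/y_n'$ further channels.

Call her \emph{lucky} if one of the next $\lfloor12g^3/y_n'\rfloor$ terms of $\xi_n$ is below $y_n'/g^4$. Given the exposure of her row through her first turn, this has probability at most $12/g$. The sum of $y_n'$ over lucky users in $\mathcal S$ has expectation at most $12(h+1)/g$, so whp it is at most $h/2$. The other users in $\mathcal S$ retain a loss of at least $h/(2g^4)=q^{1-o(1)}g^{-8}$.

\section{Proof of Lemma \ref{lem:potential}}
Fix $\gamma\in(0,1)$ and let $R_n(y)=|\{k:x_{n,k}<y\}|$. By monotonicity, for all $y\in[0,1]$,
\[
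|R_n(y)-Ky|\le\gamma Ky+\Delta_n,\qquad\Delta_n\triangleq2+\sum_{i=1}^K\big(|R_n(i/K)-i|-\gamma i\big)^+.
\]
The variable $R_n(i/K)$ is binomial with mean $i$. Chernoff's bound shows that $\mathbb E\Delta_n$ is bounded by a constant depending only on $\gamma$. Every configuration satisfies $|\Phi-KL|\le\gamma KL+\sum_n\Delta_n$, and whp $\sum_n\Delta_n\le\gamma Na_N$. Since $K/N\to1$ and $\gamma$ is arbitrary, the claim follows.

\section{Proof of Lemma \ref{lem:robin}}
Fix $\gamma\in(0,1/10)$. The first $N$ steps are the first turns, so $t_m=N-m$. Let $m$ range over the powers of two in $[N^{2/3}/2,N)$. By \eqref{eq:balance}, whp $\rho(t_m)\le\ln(N/m)+2$ for all these $m$. Since $\ln(N/m)\le\frac13\ln N+1$, at least $\gamma m$ novices at time $t_m$ have made at most $r=\lfloor\ln(N/m)+\gamma\ln N\rfloor$ moves.

A novice gets at most one offer per step, so her successive costs are exactly the record values of $\xi_n$. Minus the logarithm of the $(r+1)$-th record value is a sum of $r+1$ independent standard exponential variables. It exceeds $\ln(N/m)+2\gamma\ln N$ with probability $N^{-\Omega(1)}$. By Markov's inequality, whp for every such $m$, at least $\gamma m/2$ novices have cost at least $mN^{-1-2\gamma}$. Monotonicity of the loss now gives
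\[
L(t_m)\ge\frac\gamma8m^2N^{-1-2\gamma}>\omega\qquad\text{for all integers }m\in[N^{2/3},N).
\]
By \eqref{eq:demand}, the initiators of these steps have total cost at most
\[
\sum_{N^{2/3}\le m<N}\frac{3g}{L(t_m)}=O(gN^{1/3+2\gamma}).
\]
If $L(N)\ge N^{1/3}$, each of the other $O(N^{2/3})$ users has cost at most $3gN^{-1/3}$ at time $N$. In either case $L(N)=O(gN^{1/3+2\gamma})$, and $\gamma$ is arbitrary.

\section{Proof of Lemma \ref{lem:upper}}
We find a level $\e$ such that truncating the final costs at $\e$ hardly changes the loss, while every channel has only $o(\ln N)$ holders with cost below $\e$.

Let $b=\lceil150\ln g\rceil$. At a step that starts with $k$ vacant, the \emph{age} of $k$ is the number of such steps so far, including this one, divided by $N$. Let $v_k\in[0,\infty]$ be its final age, and set $V=\sum_k\min(v_k,b)$. At time $\sigma$ the ages are at most $g$ and sum to $s\sigma/N$. By \eqref{eq:late}, whp
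\begin{equation}\label{eq:V}
V\ge\frac{s\sigma}{gN}\ge\frac N{g^{41}}.
\end{equation}

\paragraph{Vacancies seen by a user.}
A user \emph{sees} $k$ if she initiates a step that starts with $k$ vacant. Fix a user, and define for integers $0\le i\le b$:
\begin{itemize}
\item $A_i$, the number of channels with $v_k\ge i$ that she does not see at any age up to $i$;
\item $D_i$, the number of channels that she first sees at an age in $(i,i+1]$;
\item $U_i$, equal to $1/N$ times the number of pairs $(t,k)$ such that $k$ is vacant at the start of step $t$, has age in $(i,i+1]$, and was not seen by her earlier.
\end{itemize}
The conditional means of the increments of $D_i$ sum to $U_i$. Applying \eqref{eq:conc} to these increments divided by $s$ gives $U_i\le2D_i+sg$. Also, $A_{i+1}\le U_i$ and $D_i\le A_i-A_{i+1}$. It follows that $A_{i+1}\le(2A_i+sg)/3$, so
\begin{equation}\label{eq:old}
A_b\le(2/3)^bK+sg\le N/g^{50}.
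\end{equation}
A channel that she does not see by age $b$ contributes $\min(v_k,b)$ to $\sum_{i<b}U_i$. Hence
\[
V\le\sum_{i<b}(U_i+bD_i)\le(b+2)\sum_{i<b}D_i+bsg.
\]
Since $bsg=o(V)$, whp every user sees at least $V/(2b)$ different channels.

\paragraph{Choice of the level.}
Let $D$ be the power of two in $(V/(4b),V/(2b)]$, and let $\e=b/D$. Whp $D$ is one of the at most $g$ powers of two in $[N/g^{42},K]$. We make all probability estimates for each fixed value in this set, take a union bound, and then use the realized value. For fixed $D$,
\[
\mathbb E\sum_n\Big(\min_{i\le D}\xi_{n,i}-\e\Big)^+=\frac{N(1-\e)^{D+1}}{D+1}\le g^{42}e^{-b}\le g^{-108}.
\]
Every user is offered at least $D$ channels. So whp
\begin{equation}\label{eq:trunc}
\sum_n\min(y_n(\infty),\e)\ge L_\infty-1,\qquad\e V\le4b^2.
\end{equation}

\paragraph{Holders with low cost.}
Fix a channel $d$, and consider its first $g$ holders with cost below $\e$, or all of them if there are fewer. Call a step \emph{early} if it is among the first $bN$ steps and is initiated by the current holder of $d$. Mark the offers that these users get while holding $d$, except for offers in early steps, repeats, and vacancy offers of channels they have already seen. Each of their departures is an early step or the acceptance of a marked offer.

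We claim that whp at most $3V$ offers are marked. Put $\lambda=N/g^{50}$. At time $bN$ the expected number of novices is at most $Ne^{-b}$, so whp there are at most $\lambda/2$. If $L(bN)>\lambda$, then \eqref{eq:demand} would give $L(bN)\le\lambda/2+3gN/\lambda<\lambda$. Thus $\tau(\lambda)\le bN$. We count three kinds of marked offers.
\begin{itemize}
\item \emph{Swap offers.} After time $\tau(\lambda)$, these come from at most $2\lambda+g$ users who want $d$. Up to that time, a marked swap offer comes from an initiator $n$ who approaches the holder. By \eqref{eq:demand}, $x_{n,d}\le3g/\lambda$, and by \eqref{eq:conc} there are at most $6gN/\lambda+g$ such users. This gives at most $3\lambda$ users in all, and at most $3g^2\lambda$ marked swap offers.
\item \emph{Vacancy offers at age above $b$.} By \eqref{eq:old}, at most $gN/g^{50}$ are marked.
\item \emph{Vacancy offers at age at most $b$.} The holder of $d$ initiates each step with conditional probability at most $1/N$. The conditional means of the numbers of these offers thus sum to at most $V$. By \eqref{eq:conc}, scaled by $s$, there are at most $2V+sg$ of them.
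\end{itemize}
The claim now follows from \eqref{eq:V}.

By Lemma \ref{lem:expose}(c), the conditional probabilities of accepting a marked offer sum to at most $3\e V\le12b^2$. In the filtration that reveals the schedule step by step, the conditional probabilities of early steps sum to at most $b$. Apply \eqref{eq:ville} to each count with $\theta=\frac12\ln\ln N$ and $u=2\ln N$. Whp, for every $d$, both counts are at most
\[
\frac{2\ln N+12b^2\sqrt{\ln N}}{\frac12\ln\ln N}=O\Big(\frac{\ln N}{\ln\ln N}\Big).
\]
Their sum is less than $g-1$, so the restriction to the first $g$ holders excluded nobody. Thus whp every channel has at most $r=O(\ln N/\ln\ln N)$ holders with cost below $\e$, where $r$ is deterministic.

\paragraph{The final vacancies.}
Let $Z_d=\sum\min(z_{n,d},\e)$, summed over the users who are ever offered $d$. In Lemma \ref{lem:expose}(b), this is the sum of the conditional probabilities that a user takes $d$ at cost below $\e$.

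Let $w=\ln(N/s)+\gamma\ln N$. Call a pair $(d,D)$ \emph{exceptional} if, for $\e=b/D$, we have $Z_d\ge w$ and $d$ has at most $r$ holders with cost below $\e$. Use \eqref{eq:ville} with $\theta=-\ln\ln\ln N$. A fixed pair is exceptional with probability at most
\[
\exp\big(|\theta|r-(1-e^\theta)w\big)=\frac sN\,N^{-\gamma+o(1)}.
\]
There are at most $gK$ pairs. The expected number of exceptional pairs is $o(s)$, so whp there are fewer than $s$.

Each of the $s$ channels $d$ that end up vacant is eventually offered to every user. Since $z_{n,d}\ge y_n(\infty)$, \eqref{eq:trunc} gives $Z_d\ge L_\infty-1$. If $L_\infty>w+1$, these channels would form $s$ exceptional pairs with the realized $D$. Hence whp $L_\infty\le w+1$.

\section{Proof of Lemma \ref{lem:lower}}
Let $\lambda=\ln(N/s)-50\ln g$ and $\nu=\tau(\lambda)$. If $\nu=\infty$ there is nothing to prove. A step lowers the loss by at most $2$, so whp $\nu>\sigma$. By \eqref{eq:late}, we may restrict attention to the event that $\nu$ is finite and all costs at time $\nu-1$ are at most $\e_0$. This event is determined at time $\nu$, and on it $L(\nu)\ge\lambda-2\e_0$. We bound the further decrease on this event.

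Suppose a step $t>\nu$ vacates a channel $k$. By Lemma \ref{lem:expose}(b), the unread entries of column $k$ are independent and uniform, and users whose entries were read do not want $k$. Given the trajectory so far, nobody wants $k$ with probability at least
\[
\prod_n(1-y_n(t))\ge e^{-\lambda}/2.
\]
In that case $k$ stays vacant forever, which can happen at most $s$ times. The expected number of moves to vacant channels after $\nu$ is therefore at most $2se^\lambda=2N/g^{50}$. Each lowers the loss by at most $\e_0$, so their expected total effect is at most $24/g^8$.

By Lemma \ref{lem:basic}(iv), whp each user gets at most $2g^3$ swap offers of new channels after $\nu$. By Lemma \ref{lem:expose}(a), each of her first $2g^3$ such offers is accepted with probability at most $\e_0$, and it then saves her at most $\e_0$. Their expected total effect over all users is at most $2Ng^3\e_0^2=o(1)$.

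By Markov's inequality, whp $L_\infty\ge\lambda-1$.

\end{document}
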